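# A Direct Proof of Safe Event-Triggered Stabilization for the Stefan PDE System with Actuator Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the safety, minimum dwell-time, and exponential stability theorems of Koga, Demir, and Krstic for the event-triggered one-phase Stefan system with an integrator at the input. The controller and hypotheses are theirs. The initial temperature is $C^1$ and at or above the melting point, the initial heat flux lies between zero and a gain times the energy deficit, and the triggering parameters satisfy $\delta_1>0$ and $0<\delta_2<1$. The proof uses no PDE backstepping. A linear combination of two barrier functions decays exponentially, the ordinary $L^2$ estimate passes this decay to the temperature, and the definition of the energy deficit passes it to the interface. The dwell-time follows by superposition from two initial states. The only result quoted is the classical existence and uniqueness theorem for the Stefan problem with a prescribed flux.

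## I. Introduction

Safety of a control system means that its state never leaves a prescribed set. Control Barrier Functions (CBFs) [1] express this requirement as the nonnegativity of certain outputs, and nonovershooting control [2] combines it with regulation to a point on the boundary of the set. Both ideas apply to the Stefan model of melting, in which the liquid must stay at or above the melting temperature and the interface must approach its setpoint from one side. Koga and Krstic [3] designed a continuous-time controller of this kind for a heater with actuator dynamics.

Event-triggered control [4] holds the input constant until a state-dependent condition fails. For the Stefan system with direct flux actuation, sampled-data control was studied in [5] and event-triggered control in [6]. Koga, Demir, and Krstic [7] treated the system with actuator dynamics and established safety, a minimum dwell-time, and exponential stability.

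The stability proof in [7] follows the PDE backstepping method of [8]. It uses a Volterra transformation with a small parameter, its inverse, and a Lyapunov estimate for the target system taken from [5, Lemma 20]. That estimate contains a destabilizing term proportional to the interface velocity, which needs a further argument. We know of no other proof of this theorem. Backstepping is also the method of the recent work [9] on second-order interface dynamics.

Several ideas used below appear in earlier work. The closest in spirit is that of Petrus, Bentsman, and Thomas [10], who make the enthalpy error decay exponentially and prove asymptotic convergence of the temperature and the front. Maidi and Corriou [11] obtain $L^2$ decay of the temperature by Lyapunov analysis under a different controller. The view of the energy deficit as a double integrator, with the temperature as its zero dynamics, is stated in [3]. Solving the energy dynamics before the PDE is the approach to well-posedness in [5]. Linear Lyapunov functions are a standard tool for positive systems [12].

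This paper contributes (i) a proof of the stability theorem of [7] in the original variables, with explicit constants, and (ii) a proof of its dwell-time theorem by superposition. Both hold under Assumptions 1–3 and the gain conditions (12) below. The main observation is that the interface error needs no dynamic estimate, since it is determined by the energy deficit and the temperature. No lemma of [7] is assumed.

## II. Stefan Model and Constraints

A material occupies $[0,L]$ and is liquid on $[0,s(t)]$. Let $T$ be the liquid temperature, $T_{\rm m}$ the melting temperature, and $h=T-T_{\rm m}$. With constants $\alpha,\beta,k>0$, the plant is

$$h_t=\alpha h_{xx},\qquad 0<x<s(t),\quad t>0, \tag{1}$$

$$-kh_x(0,t)=q_{\rm c}(t),\qquad h(s(t),t)=0, \tag{2}$$

$$\dot s(t)=-\beta h_x(s(t),t), \tag{3}$$

$$\dot q_{\rm c}(t)=U(t), \tag{4}$$

with $s(0)=s_0$ and $T(\cdot,0)=T_0$. Here $q_{\rm c}$ is the heat flux and $U$ is the input. The model is physically valid as long as $h\ge0$ and $0<s<L$. We write $\|\cdot\|$ for the norm of $L^2(0,s(t))$ and $s_{\rm r}$ for the setpoint. The assumptions are those of [7].

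**Assumption 1.** $0<s_0<L$, $T_0\in C^1([0,s_0])$, $T_0\ge T_{\rm m}$, and $T_0(s_0)=T_{\rm m}$.

**Assumption 2.** $q_{\rm c}(0)\ge0$.

**Assumption 3.** $s_0+\frac{\beta}{\alpha}\int_0^{s_0}(T_0-T_{\rm m})\,dx\le s_{\rm r}<L$.

Solutions are classical. This means that $s$ is positive, continuous for $t\ge0$, and $C^1$ for $t>0$; $h$ is continuous on $\{0\le x\le s(t),\ t\ge0\}$; $h_x$ is continuous on that set for $t>0$; and $h_t,h_{xx}$ are continuous in its interior. We quote one result, which serves only to show that the closed loop has a unique solution.

**Existence theorem** ([13]; see also [14]). *Under Assumption 1, for every bounded continuous $q_{\rm c}:[0,\infty)\to[0,\infty)$, the problem (1)–(3), with no upper bound imposed on $s$, has a unique classical solution for all $t\ge0$.*

For a gain $c_1>0$, the CBFs of [3], [7] are $h$ itself and

$$h_1=\frac{k}{\beta}(s_{\rm r}-s)-\frac{k}{\alpha}\int_0^{s}h\,dx, \tag{5}$$

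$$h_2=q_{\rm c},\qquad h_3=c_1h_1-h_2. \tag{6}$$

The function $h_1$, also denoted by $\sigma$ in [7], is the energy deficit. Assumptions 2 and 3 give $h_2(0)\ge0$ and $h_1(0)\ge0$.

The following lemma contains all the PDE analysis in this paper. Differential relations are understood for almost every $t>0$. They concern functions that are continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$.

**Lemma 1.** *Under Assumption 1, every classical solution of (1)–(3) with continuous $q_{\rm c}$ satisfies*

$$\dot h_1=-h_2. \tag{7}$$

*If also $h_1,h_2\ge0$ for all $t\ge0$, then*

$$h\ge0,\qquad s_0\le s\le s_{\rm r}, \tag{8}$$

$$\frac{d}{dt}\|h\|^2\le-\frac{2\alpha}{s_{\rm r}^2}\|h\|^2+\frac{\alpha s_{\rm r}}{k^2}h_2^2. \tag{9}$$

*Proof.* Integrating (1) and using (2), (3) gives $\frac{d}{dt}\int_0^s h\,dx=-\frac{\alpha}{\beta}\dot s+\frac{\alpha}{k}h_2$, which is (7).

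Let $v$ be either $h$ or $\min\{h,0\}$, the usual test function for the weak maximum principle. In both cases $(v^2)_t=2vh_t$, $v_xh_x=v_x^2$ almost everywhere, and $v(s(t),t)=0$. Multiplying (1) by $2v$ and integrating by parts gives

$$\frac{d}{dt}\|v\|^2=-2\alpha\|v_x\|^2+\frac{2\alpha}{k}h_2\,v(0,t). \tag{10}$$

To justify these two computations, integrate over $\epsilon<x<s(t)-\epsilon$ and a compact interval of positive times. Then let $\epsilon\to0$, using the continuity of $h$ and $h_x$ up to the boundary.

For $v=\min\{h,0\}$, the right side of (10) is nonpositive and $v=0$ at $t=0$. Hence $h\ge0$. Since $h$ vanishes at $x=s$, this forces $h_x(s,t)\le0$, so $\dot s\ge0$. The bound $s\le s_{\rm r}$ follows from (5) and $h_1\ge0$.

Now take $v=h$. The Cauchy–Schwarz inequality gives $h(x,t)^2\le(s-x)\|h_x\|^2$, so

$$h(0,t)^2\le s_{\rm r}\|h_x\|^2,\qquad \|h\|^2\le\tfrac12s_{\rm r}^2\|h_x\|^2.$$

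By the first bound and Young's inequality, the last term of (10) is at most $\alpha\|h_x\|^2+\alpha s_{\rm r}k^{-2}h_2^2$. The second bound then gives (9). ∎

## III. Event-Triggered Control Design

We recall the controller of [7] and extract the inequalities that the analysis needs. The nominal feedback is sampled and held:

$$U^*=-c_1h_2+c_2h_3,\qquad U(t)=U^*(t_j)\quad\text{for }t\in[t_j,t_{j+1}). \tag{11}$$

The gains satisfy

$$c_1,c_2,\delta_1>0,\qquad 0<\delta_2<1,\qquad q_{\rm c}(0)\le c_1h_1(0). \tag{12}$$

The last condition is $c_1\ge q_{\rm c}(0)/\sigma(0)$ with the denominator cleared, and it says that $h_3(0)\ge0$. Set

$$\kappa=(1-\delta_2)c_2,\qquad \bar c_2=(1+\delta_2)c_2,\qquad \mu_1=\min\{\delta_1c_1,\kappa\}.$$

With the holding error $\tilde U^*(t)=U^*(t)-U^*(t_j)$, define as in [7] the two margins

$$m_1=\mu_1h_2+\delta_2c_2h_3-\tilde U^*,\qquad m_2=\tilde U^*+\delta_2c_2h_3. \tag{13}$$

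The event times are $t_0=0$ and

$$t_{j+1}=\inf\{t>t_j:\ m_1(t)<0\ \text{ or }\ m_2(t)<0\}. \tag{14}$$

The margins in (14) are evaluated with the input held at $U^*(t_j)$. If the set is empty, then $t_{j+1}=\infty$ and there are no further events.

By (4), (6), and (7),

$$\dot h_2=U,\qquad \dot h_3=-U-c_1h_2. \tag{15}$$

Thus (11) and (13)–(15) form a closed planar system, in which the temperature does not appear. Substituting $U=U^*-\tilde U^*$ gives $\dot h_3=-c_2h_3+\tilde U^*$, and therefore

$$m_1=\mu_1h_2-\kappa h_3-\dot h_3,\qquad m_2=\dot h_3+\bar c_2h_3.$$

Between events both margins are nonnegative, which means that

$$-\bar c_2h_3\le\dot h_3\le\mu_1h_2-\kappa h_3. \tag{16}$$

Since $\dot h_2=-c_1h_2-\dot h_3$, we also have

$$\dot h_2\ge-(c_1+\mu_1)h_2+\kappa h_3. \tag{17}$$

## IV. Closed-Loop Analysis and Main Results

The two theorems of this section are Theorems 1 and 2 of [7].

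### A. Safety and Avoidance of Zeno Behavior

**Theorem 1.** *Under Assumptions 1–3 and the gain conditions (12), the closed loop (1)–(4), (11), (14) has a unique classical solution for all $t\ge0$. There is a constant $\tau>0$, depending only on $c_1,c_2,\delta_1,\delta_2$, such that $t_{j+1}\ge t_j+\tau$ for every event time $t_j$. At all times $h_1,h_2,h_3\ge0$, $h\ge0$, and $s_0\le s\le s_{\rm r}<L$.*

*Proof.* We first study the planar system alone, with $h_1=(h_2+h_3)/c_1$. Suppose that $h_2(t_j),h_3(t_j)\ge0$, as is the case for $j=0$.

With the input held, $m_1$ and $m_2$ are polynomials in $\theta=t-t_j$. Their coefficients depend linearly on the pair $(h_2(t_j),h_3(t_j))$, and otherwise only on the gains. This pair is a nonnegative combination of $(0,1)$ and $(1,0)$, so it suffices to examine these two states.

- From $(0,1)$, both margins equal $\delta_2c_2>0$ at $\theta=0$.
- From $(1,0)$, we have $m_1=\mu_1>0$ at $\theta=0$. Here $U=-c_1$, so (15) gives $h_3=c_1^2\theta^2/2$. Hence $m_2=\dot h_3+\bar c_2h_3\ge0$ for all $\theta\ge0$.

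By continuity, all four polynomials are nonnegative on some interval $[0,\tau]$, with $\tau>0$ determined by the gains. Hence $t_{j+1}\ge t_j+\tau$.

The left inequality in (16) keeps $h_3\ge0$ up to and including the next event, and (17) then keeps $h_2\ge0$. By induction, the planar system has a unique solution on $[0,\infty)$, with dwell-time $\tau$ and $h_1,h_2,h_3\ge0$.

It remains to attach the PDE. The function $h_2$ is continuous, and $0\le h_2\le c_1h_1\le c_1h_1(0)$ because $\dot h_1=-h_2\le0$. The existence theorem gives a solution of (1)–(3) with flux $q_{\rm c}=h_2$. By (7), its energy deficit has the same derivative and initial value as the planar $h_1$, so the two coincide and we have a closed-loop solution. Every closed-loop solution obeys the planar system, hence has this same flux, so the solution is unique. The remaining bounds are (8). ∎

### B. Stability Analysis

**Theorem 2.** *Under Assumptions 1–3 and the gain conditions (12), the quantity*

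$$\Phi(t)=\|T(\cdot,t)-T_{\rm m}\|^2+(s(t)-s_{\rm r})^2+q_{\rm c}(t)^2$$

*satisfies, along the closed loop (1)–(4), (11), (14),*

$$\Phi(t)\le M\Phi(0)e^{-bt}\qquad\text{for all }t\ge0,$$

*where*

$$b=\min\Big\{\frac{2\alpha}{s_{\rm r}^2},\,\gamma\Big\},\qquad \gamma=\frac{\kappa c_1}{\mu_1+\kappa+c_1}.$$

*The constant $M$ depends only on $\alpha,\beta,k,s_{\rm r}$, and the gains.*

*Proof.* By Theorem 1, $h_2$ and $h_3$ are nonnegative, and their sum is $c_1h_1$. Define

$$W=h_1+\frac{h_3}{\mu_1+\kappa},\qquad \rho=1+\frac{c_1}{\mu_1+\kappa}.$$

Then $h_1\le W\le\rho h_1$ and $0\le h_2\le c_1W$. By (7) and the right inequality in (16),

$$\dot W\le-h_2+\frac{\mu_1h_2-\kappa h_3}{\mu_1+\kappa}=-\frac{\kappa c_1}{\mu_1+\kappa}\,h_1\le-\gamma W. \tag{18}$$

Let $V=\|h\|^2+pW^2$ with $p=\alpha s_{\rm r}c_1^2/(k^2\gamma)$. The last term of (9) is at most $p\gamma W^2$, so (9) and (18) give

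$$\dot V\le-\frac{2\alpha}{s_{\rm r}^2}\|h\|^2-p\gamma W^2\le-bV.$$

Since $V$ is continuous across events, $V(t)\le V(0)e^{-bt}$.

To compare $V$ with $\Phi$, rewrite (5) as

$$s_{\rm r}-s=\frac{\beta}{k}h_1+\frac{\beta}{\alpha}\int_0^sh\,dx. \tag{19}$$

Both terms on the right are nonnegative, and $\int_0^sh\,dx\le\sqrt{s_{\rm r}}\,\|h\|$. Therefore

$$\frac{\beta}{k\rho}W\le s_{\rm r}-s\le\frac{\beta}{k}W+\frac{\beta\sqrt{s_{\rm r}}}{\alpha}\|h\|.$$

Together with $0\le q_{\rm c}\le c_1W$, this gives $V\le M_1\Phi$ and $\Phi\le M_2V$, where

$$M_1=\max\Big\{1,\frac{p\rho^2k^2}{\beta^2}\Big\},\qquad M_2=\max\Big\{1+\frac{2\beta^2s_{\rm r}}{\alpha^2},\ \frac{c_1^2+2\beta^2/k^2}{p}\Big\}.$$

The theorem follows with $M=M_1M_2$. ∎

**Remark 1.** The Lyapunov analysis in [7] uses the restriction $\mu_1\le(1-\delta_2)c_2$. The proofs above do not, so both theorems hold with any $\mu_1>0$ in (13).

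**Remark 2.** The parameter $\delta_1$ is first introduced in [7] as nonnegative, but the dwell-time computed there is positive only for $\delta_1>0$. This restriction cannot be dropped from Theorem 1. If $\delta_1=0$ and $h_3(0)=0<h_2(0)$, then $m_1=-\kappa h_3-\dot h_3<0$ for all $\theta>0$, so $t_1=t_0$ and the closed loop is not defined.

For all other admissible data, safety and Theorem 2 remain true at $\delta_1=0$. If $h_2(0)=h_3(0)=0$, no event occurs after $t_0$. If $h_3(0)>0$, then (16) and (17) give $h_3\ge h_3(0)e^{-\bar c_2t}$, $h_2\ge0$, and $h_2+h_3\le c_1h_1(0)$. The margins therefore have bounded derivatives, and on a bounded time interval they restart from values $\delta_2c_2h_3(t_j)$ bounded away from zero. Events cannot accumulate, and the rest of the argument is unchanged.

## V. Conclusion

This paper has reproved the safety, dwell-time, and stability theorems of [7] for the same controller, under Assumptions 1–3 and the gain conditions (12). Stability follows from the decay estimate (18), the heat estimate (9), and the identity (19). The interface velocity never enters the Lyapunov inequality, because $h$ vanishes at the interface and the interface position is recovered from (19). Numerical simulations of this closed loop can be found in [7].
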